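# Whales in Disguise: Square-Root Voting without Identities in Stake-Weighted Governance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square-root (Penrose, or quadratic) weights are the standard remedy against the dominance of large stakeholders. They are considered unusable on blockchains, because a user can spread her stake over many wallets. We show that this obstacle can be overcome when many projects are decided together. We give a deterministic rule, based only on stakes and ballots, under which a stake $s$ moves the vector of scores by at most $(1+\varepsilon)\sqrt s$ in Euclidean norm. This holds in every election and for any number of wallets, even if their owner knows all other ballots. When $n$ users vote independently and uniformly on $m\ge 80n/\varepsilon^2$ projects, the rule returns exactly the square-root scores with high probability. For large $n$ and small $\varepsilon$, this number of projects is optimal up to a constant factor. More generally, a weight function can be implemented in this sense if and only if its square is superadditive. A second rule handles electorates of any size by making weights linear below a stake share of order $1/(\varepsilon^2m)$. With independent uniform preferences, secret ballots and a random quota, the Banzhaf power that a user can gain by splitting under this rule is a fraction that vanishes as $\varepsilon\to0$ and $\varepsilon^2m\to\infty$.

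## 1 Introduction

This paper concerns voting in Proof-of-Stake blockchains, where influence derives from stake and nobody knows who owns which wallet. We ask whether the influence of large owners, or *whales*, can be restrained in such a system.

**Context: whales in treasury systems.** Zhang, Schneider, Wang and Grossi [18] study Project Catalyst, the treasury of the Cardano blockchain, where one whale can decide whether a project is funded. They show that no weighted quota rule makes Banzhaf power proportional to stake in general. They also consider the classical remedy of giving a stake $s$ the weight $\sqrt s$ [12, 15], and set it aside: by voting from $k$ equal wallets, a whale multiplies her weight by $\sqrt k$.

**Problem: concave weights without identities.** This objection is widely regarded as decisive. Mohan, Khezr and Berg [14] show that voting weighted by tokens alone cannot both resist splitting and avoid plutocracy. Bennett et al. [2] prove that every nontrivial function of wallet balance lets a splitter obtain weight at least linear in her stake, even when wallets are costly. They report that no known defence restores sublinear growth while keeping wallet creation permissionless.

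These results concern weights that ignore how a wallet votes. A treasury round, however, decides many projects at once: Catalyst's Fund 13 had over 1600 [18]. Wallets that serve a common purpose must cast correlated ballots, whereas independent ballots on many projects are nearly orthogonal. Exploiting this is not straightforward. A whale can add noise to her ballots, and she can imitate other users so that *they* are discounted.

**Contribution and plan of the paper.** Section 2 states two requirements. In every election, a set of wallets should move the scores by little more than one verified user with the same total stake could. Under independent uniform voting, the model behind the Banzhaf index, the scores should usually be exactly the intended ones.

Section 3 determines which weight functions $\phi$ meet both requirements when there are enough projects. Weighing each wallet separately requires $\phi$ to be superadditive. Using the ballots requires only that $\phi^2$ be superadditive, so the square root is exactly the boundary case. For $n$ users and a factor $1+\varepsilon$, it needs $\Theta(n/\varepsilon^2)$ projects when $n$ is large and $\varepsilon$ is small.

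Section 4 treats electorates of any size, with weights that are linear for small stakes. It also derives the consequences for Banzhaf power under secret ballots and a random quota.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 2.1 Weighted Approval Voting

**Setting.** There are $m$ projects. A *ballot* is a vector $x\in\mathbb R^m$ with $\|x\|\le1$, as in quadratic voting with a fixed budget of credits [10]. The *approval ballots*, which say yes or no to every project, form the set $\mathcal C=\{\pm m^{-1/2}\}^m$.

A *wallet* $j$ consists of a stake $s_j>0$, measured as a share of the total supply, and a ballot $x_j$. An *election* $E$ is a finite multiset of wallets with total stake $s(E)\le1$. A *stake profile* $(s_1,\dots,s_n)$ lists the stakes of $n$ users, again with sum at most $1$. Under *independent voting*, each user has one wallet and the ballots $X_1,\dots,X_n$ are independent and uniform on $\mathcal C$.

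### 2.2 Tally Rules

A *tally rule* maps each election to a vector of scores $T(E)\in\mathbb R^m$, with $T(\emptyset)=0$. It has no information about ownership. A *weight function* $\phi:(0,1]\to(0,\infty)$ defines the rule
$$T_\phi(E)=\sum_{j\in E}\phi(s_j)x_j .$$
Weighted majority accepts the projects with nonnegative score, and greedy approval voting funds projects in decreasing order of score. Both depend on the election only through the tally.

**Definition 1 (Splitting-proofness).** A tally rule $T$ is *$(\phi,K)$-splitting-proof* if, for every election $E\cup A$ with $A\neq\emptyset$,
$$\|T(E\cup A)-T(E)\|\le K\,\phi(s(A)).$$

The effect of the wallets in $A$ is then that of a single ballot, not necessarily an approval ballot, cast with weight $K\phi(s(A))$. The number, stakes and ballots of these wallets may all depend on $E$. The election $E$ is arbitrary, so other users may be splitting too.

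**Definition 2 (Faithfulness).** A tally rule $T$ is *$\phi$-faithful* for a stake profile if $T(E)=T_\phi(E)$ with probability at least $9/10$ under independent voting.

We call $\phi$ *implementable without identities* if, for all $n$ and $\varepsilon>0$, there are an $m$ and a $(\phi,1+\varepsilon)$-splitting-proof rule on $m$ projects that is $\phi$-faithful for all stake profiles with at most $n$ users.

### 2.3 Voting Power

To measure power, we accept project $p$ when $\sqrt m\,T_p(E)\ge\theta$. The quota $\theta$ is a standard normal variable drawn after the vote, and is used only in Section 4.2. Let $o_p\in\{\pm1\}$ be the decision on $p$.

Each user $i$ has a preference $X_i$, and the preferences are independent and uniform on $\mathcal C$. A *strategy* for $i$ maps $X_i$ to a multiset of wallets with total stake at most $s_i$. Ballots are thus secret. The *sincere* strategy casts the single wallet $(s_i,X_i)$.

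**Definition 3 (Banzhaf power).** The power of user $i$ is
$$\mathsf B_i=\frac1m\sum_{p=1}^m\mathbb E\big[o_p\operatorname{sign}(X_{ip})\big].$$

With fixed weights and sincere voting, this is the probability that $i$ is pivotal [7], that is, her Banzhaf index averaged over the quota.

## 3 On Concave Weights without Identities

The rule $T_\phi$ is $(\phi,1)$-splitting-proof exactly when $\phi$ is *superadditive*, meaning that $\phi(s)+\phi(s')\le\phi(s+s')$ whenever $s+s'\le1$. We first bound how much better any rule can do. We then construct a rule that attains the bounds.

### 3.1 Limits on Splitting-Proof Rules

**Theorem 1.** *Let $T$ be a $(\phi,K)$-splitting-proof rule on $m$ projects.*

1. *If $T$ is $\phi$-faithful for $(s,s')$, then $\phi(s)^2+\phi(s')^2\le K^2\phi(s+s')^2$.*
2. *If $\phi(s)=\sqrt s$ and $T$ is $\phi$-faithful for $(1/n,\dots,1/n)$, then $K\ge\frac1{12}(n/m)^{1/4}$.*
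3. *There are absolute constants $c>0$ and $n_0$ such that, under the assumptions of part 2 and for $n\ge n_0$,*
$$K\ge1+c\min\{1,\sqrt{n/m}\}.$$

*Proof.* Let $F$ be the event that $T=T_\phi$, so that $\Pr(F)\ge0.9$.

(1) We have $\langle X_1,X_2\rangle\ge0$ with probability at least $1/2$. Hence some election $A$ in $F$ satisfies $\|T(A)\|^2\ge\phi(s)^2+\phi(s')^2$. Apply Definition 1 with $E=\emptyset$.

(2) Put $W=n^{-1/2}\sum_jX_j$ and $\rho=\max_{x\in\mathcal C}\langle W,x\rangle=m^{-1/2}\sum_p|W_p|$. Then $\mathbb E\rho^2\le\mathbb E\|W\|^2=1$. A weighted sum $S$ of independent uniform signs satisfies $\mathbb E|S|\ge(\mathbb ES^2/2)^{1/2}$ [17], so $\mathbb E\rho\ge1/\sqrt2$. By Cauchy–Schwarz, $\mathbb E\rho\le\frac14+\Pr(\rho\ge\frac14)^{1/2}$. Thus $\Pr(\rho\ge\frac14)\ge0.2$.

It follows that, for some $x\in\mathcal C$, the event $F_1=F\cap\{\langle W,x\rangle\ge\frac14\}$ has probability at least $0.1\cdot2^{-m}\ge e^{-3m}$. The event $F_2=F\cap\{\langle W,x\rangle\le0\}$ has probability at least $0.4$.

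Let $D$ be the least number of ballots that must be changed to reach $F_1$. By the bounded differences inequality [4, Theorem 6.2], each of the events $D\ge\mathbb ED+a$ and $D\le\mathbb ED-a$ has probability at most $e^{-2a^2/n}$. Since $D=0$ on $F_1$, we get $\mathbb ED\le\sqrt{3mn/2}$. Since $\Pr(F_2)>e^{-1}$, some election in $F_2$ has $D\le\mathbb ED+\sqrt{n/2}\le2\sqrt{mn}$.

We have found two elections that differ in $k\le2\sqrt{mn}$ wallets and whose tallies are at least $1/4$ apart. Comparing each with their common part gives $\frac14\le2K\sqrt{k/n}$, and the claim follows.

(3) Let $k\ge2$ and $30k\le n$. We first find $k$ users whose ballots are unusually aligned. Start from $z=0$ and inspect the users in order. Select user $j$, and add $X_j$ to $z$, whenever $\langle X_j,z\rangle\ge\|z\|/(2\sqrt m)$. Stop after $k$ selections.

Given $z$, the variable $\langle X_j,z\rangle$ is symmetric, with variance $\|z\|^2/m$ and fourth moment at most three times the squared variance. By the Paley–Zygmund inequality, each user is selected with conditional probability at least $3/32$. With an unlimited supply of users, the expected number of inspections would be at most $32k/3$. By Markov's inequality, the first $30k$ users suffice with probability at least $0.6$.

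Each selection increases $\|z\|^2$ by at least $1+\|z\|/\sqrt m$. After $k$ selections, therefore,
$$\|z\|^2\ge k+\sum_{h=1}^{k-1}\sqrt{h/m}\ \ge\ k\Big(1+\tfrac14\sqrt{k/m}\Big).\tag{1}$$

There are at most $(30e)^k$ possible selected sets. So there is a fixed set $A$ of $k$ users with the following property. The event $G$ that $F$ holds and $Z=\sum_{j\in A}X_j$ satisfies the bound (1) has probability at least $\frac12(30e)^{-k}\ge e^{-5k}$. Fix the ballots outside $A$ so that $G$ still has probability at least $e^{-5k}$, and put $\mu=\mathbb E[Z\mid G]$. For every vector $a$,
$$e^{\langle a,\mu\rangle}\le\mathbb E\big[e^{\langle a,Z\rangle}\mid G\big]\le e^{5k}\,e^{k\|a\|^2/(2m)} .$$
Taking $a=m\mu/k$ gives $\|\mu\|^2\le10k^2/m$.

On $G$ the tally is $Z/\sqrt n$ plus a fixed vector. Splitting-proofness therefore confines $Z$ to a fixed ball of radius $K\sqrt k$. The mean minimizes the expected squared distance, so
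$$K^2\ge\frac{\mathbb E[\|Z\|^2\mid G]-\|\mu\|^2}{k}\ge1+\frac14\sqrt{\frac km}-\frac{10k}m .$$

If $n\ge60$ and $m\ge12800$, take $k=\lfloor\min\{n/30,\,m/6400\}\rfloor$. Then $K^2\ge1+\frac18\sqrt{k/m}$, which gives the claim. If $m<12800$, part 2 gives $K\ge2$ once $n_0$ is large enough. ∎

**Example 1.** Take the stakes $(0.01,\,0.09,\,0.1,\,0.2,\,0.6)$ of [18, Example 1]. Under square-root weights the whale has weight $0.775$, and the other users together have $1.163$. If she casts her ballot from three equal wallets, $T_\phi$ gives her weight $1.342$. She is then a dictator under weighted majority.

### 3.2 A Splitting-Proof Rule

#### 3.2.1 Discounting correlated ballots

We treat each direction in $\mathbb R^m$ as a resource of capacity $L=(1+\varepsilon)^2$, where $\varepsilon\ge0$, and let the wallets compete for these resources. Each wallet $j$ has a budget $b_j>0$ and a vector $u_j$, both determined by its own stake and ballot. For a parameter $t\in\{0,1\}$, the *discounts* $q_j$ solve
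$$\text{maximize}\ \sum_jb_j(\ln q_j-tq_j)\quad\text{over}\quad Q=\Big\{q\in[0,1]^E:\ \sum_jq_ju_ju_j^{\top}\preceq LI\Big\}.\tag{2}$$

The set $Q$ is compact and convex and contains a positive vector. The objective is strictly concave. Hence there is a unique solution $q$, it is positive, and it satisfies the first-order condition
$$\sum_jb_j\Big(\frac1{q_j}-t\Big)(q'_j-q_j)\le0\qquad\text{for all }q'\in Q.\tag{3}$$
The objective increases in each $q_j\in(0,1]$. So no wallet is discounted when $\sum_ju_ju_j^\top\preceq LI$.

**Definition 4 (Strict rule).** Solve (2) with $b_j=\phi(s_j)^2$, $u_j=x_j$ and $t=1$. Give wallet $j$ the weight $w_j=q_j\phi(s_j)$, and return $T(E)=\sum_jw_jx_j$.

In Example 1, let the five users have orthogonal approval ballots and let $\varepsilon=0$. The whale's three wallets each receive $q_j=1/3$, so splitting lowers her weight to $0.447$.

#### 3.2.2 Deriving the guarantee

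**Theorem 2.** *Let $\phi^2$ be superadditive and let $\varepsilon>0$.*

1. *For every $m$, the strict rule is $(\phi,1+\varepsilon)$-splitting-proof.*
2. *Under independent voting by $n$ users with any stakes, if $m\ge80n/\varepsilon^2$, the strict rule agrees with $T_\phi$ with probability at least $1-e^{-\varepsilon^2m/32}>9/10$.*

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *A weight function is implementable without identities if and only if its square is superadditive. In particular, $s^\alpha$ is implementable if and only if $\alpha\ge1/2$. For the square root, with $n\ge n_0$ and $0<\varepsilon<c$, the least number of projects needed is $\Theta(n/\varepsilon^2)$.*

We outline the argument first. New wallets affect the tally in two ways: they cast ballots, and they change the discounts of others. We show that wallet $j$ accounts for at most $b_jq_j$ of the squared effect in the first way, and for at most $b_j(1-q_j)$ in the second. These add up to its budget. Lemmas 1 and 2 make this accounting precise. Lemma 3 shows that independent ballots fit within the capacity.

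**Lemma 1.** *If $r_j>0$ and $\sum_jr_ju_ju_j^\top\preceq LI$, then $\|\sum_ja_ju_j\|^2\le L\sum_ja_j^2/r_j$ for all reals $a_j$.*

*Proof.* For a unit vector $v$, Cauchy–Schwarz gives
$$\Big(\sum_ja_j\langle u_j,v\rangle\Big)^2\le\Big(\sum_j\frac{a_j^2}{r_j}\Big)\Big(\sum_jr_j\langle u_j,v\rangle^2\Big).$$
The last factor is at most $L$. ∎

**Lemma 2.** *Let $q^0$ and $q$ solve (2) for $E$ and for $E\cup A$, respectively. Then*
$$\sum_{j\in E}b_j\frac{(q_j-q_j^0)^2}{q_jq_j^0}\le\sum_{j\in A}b_j(1-tq_j).$$

*Proof.* The vector $q^0$, extended by zeros, is feasible for $E\cup A$. The restriction of $q$ is feasible for $E$. Condition (3) for the two programs gives
$$\sum_{j\in E}b_j\Big(\frac1{q_j}-t\Big)(q_j^0-q_j)\le\sum_{j\in A}b_j(1-tq_j),\qquad\sum_{j\in E}b_j\Big(\frac1{q_j^0}-t\Big)(q_j-q_j^0)\le0.$$
Add these inequalities. ∎

The next lemma is a standard kind of random matrix estimate. We state it in the generality needed for Section 4. From now on,
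$$d=\varepsilon^2m/80,\qquad\eta=e^{-\varepsilon^2m/32}.$$

**Lemma 3.** *Let $\ell_j\in[0,1]$ satisfy $\sum_j\ell_j\le d$. Let $Y$ have columns $\sqrt{\ell_j}X_j$, where the $X_j$ are independent and uniform on $\mathcal C$. Let $R$ be a fixed matrix with $\|R\|\le1$ and $\|R\|_F^2\le d$. Then*
$$\Pr(\|Y\|>1+\varepsilon)\le\eta\qquad\text{and}\qquad\Pr(\|RY\|>\varepsilon)\le\eta.$$

*Proof.* We use two published facts.

- For fixed matrices $U,V$ and a standard Gaussian matrix $G$, we have $\mathbb E\|UGV\|\le\|U\|_F\|V\|+\|U\|\|V\|_F$ (the Chevet–Gordon inequality; see [9, Proposition 10.1]).
- A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $a$ with probability at most $e^{-a^2/8}$ [4, Theorem 6.10, rescaled].

A Gaussian entry is a uniform sign times an independent modulus of mean $\sqrt{2/\pi}$. Jensen's inequality and the first fact thus give, for every fixed $U$,
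$$\mathbb E\|UY\|\le\sqrt{\frac{\pi}{2m}}\,\big(\|U\|_F+\|U\|\sqrt d\big).\tag{4}$$
Put $\delta=\sqrt{2\pi d/m}\le\varepsilon/2$. Then (4) gives $\mathbb E\|RY\|\le\delta$.

Let $\Gamma$ be the off-diagonal part of $Y^\top Y$, so that $\|Y\|^2\le1+\|\Gamma\|$. For a set $S$ of columns, let $\Gamma_S$ keep the entries of $\Gamma$ with exactly one index in $S$. Then $\Gamma$ is twice the average of $\Gamma_S$ over all $S$, and $\|\Gamma_S\|=\|Y_S^\top Y_{S^c}\|$.

Condition on $Y_S$ and apply (4) to $Y_{S^c}$ with $U=Y_S^\top$. Since $\|Y_S\|_F^2\le d$ and $\|Y_S\|\le\|Y\|$, the mean $\nu=\mathbb E\|Y\|$ satisfies
$$\nu^2\le1+\mathbb E\|\Gamma\|\le1+\delta(1+\nu).$$
Hence $\nu\le1+\delta$.

Both $\|Y\|$ and $\|RY\|$ are convex and $m^{-1/2}$-Lipschitz in the underlying signs. By the second fact, each exceeds its mean by more than $\varepsilon/2$ with probability at most $\eta$. ∎

*Proof of Theorem 2.* (1) With $q^0$ and $q$ as in Lemma 2,
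$$T(E\cup A)-T(E)=\sum_{j\in E}\sqrt{b_j}\,(q_j-q_j^0)\,x_j+\sum_{j\in A}\sqrt{b_j}\,q_j\,x_j .$$
Apply Lemma 1 with $r=q$. Then use $q_j^0\le1$ and Lemma 2:
$$\begin{aligned}
\|T(E\cup A)-T(E)\|^2&\le L\Big(\sum_{j\in E}b_j\frac{(q_j-q_j^0)^2}{q_j}+\sum_{j\in A}b_jq_j\Big)\\
&\le L\Big(\sum_{j\in A}b_j(1-q_j)+\sum_{j\in A}b_jq_j\Big)=L\sum_{j\in A}\phi(s_j)^2 .
\end{aligned}$$
By superadditivity, this is at most $L\,\phi(s(A))^2$.

(2) Apply Lemma 3 with every $\ell_j=1$. With probability at least $1-\eta$ we have $\sum_jX_jX_j^\top\preceq LI$, and then no wallet is discounted. ∎

**Sparse ballots.** In Catalyst, each user considers only some of the projects [18]. Suppose that user $j$ casts independent uniform votes $\pm|P_j|^{-1/2}$ on a fixed set $P_j$ of at least $h$ projects, and abstains elsewhere. Then Lemma 3 and Theorem 2(2) hold with $h$ in place of $m$. Indeed, $\mathbb E\|UY\|$ is convex and even in the magnitude of each vote, so raising all magnitudes to $h^{-1/2}$ can only increase it. The Lipschitz constant is also at most $h^{-1/2}$.

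#### 3.2.3 Relation to previous results

Discounting participants who act alike was proposed for quadratic funding by Buterin [5]. It was developed by Miller, Weyl and Erichsen [13], who also consider a variant based on eigenvectors. These designs rely on identities or social data. To our knowledge, they give no square-root bound for an owner of arbitrarily many accounts with arbitrary ballots. Similarity has also been used to weigh near-duplicates [3] and to measure decentralization [19]. The principle that linking many decisions relaxes incentive constraints is due to Jackson and Sonnenschein [11]. Definition 1 is a concave analogue of the Lipschitz resilience of Allouah et al. [1].

The objective in (2) is of Eisenberg–Gale type [8]. Its semidefinite constraint comes from robust mean estimation [6, 16]. There, a small corrupted fraction $s$ shifts the estimate by $O(\sqrt s)$, provided the remaining data have bounded covariance. Theorem 2(1) assumes nothing about $E$ or about the share of $A$, and its constant is arbitrarily close to $1$. The constant matters here, because it measures the gain from splitting.

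## 4 Large Electorates and Voting Power

The strict rule has two drawbacks. Its faithfulness needs more projects than users. It also penalizes agreement: in Example 1, three wallets with the same ballot count only as much as one of them. We now address both, at the price of a slightly larger worst-case constant.

### 4.1 A Rule for Any Number of Users

By Theorem 1(2), square-root weights cannot be maintained with a bounded $K$ for stakes far below $1/m$. We therefore fix $\lambda\in(0,1]$ and make the weights linear below $\lambda$:
$$\phi_\lambda(s)=\min\{\sqrt s,\ s/\sqrt\lambda\}.$$
Writing $\ell_j=\min\{1,s_j/\lambda\}$, we have $\phi_\lambda(s_j)^2=s_j\ell_j$.

**Definition 5 (Lenient rule).** Solve (2) with $b_j=s_j$, $u_j=\sqrt{\ell_j}\,x_j$ and $t=0$. Give wallet $j$ the weight $w_j=\sqrt{q_j}\,\phi_\lambda(s_j)$, and return
$$T(E)=\sum_jw_jx_j=\sum_j\sqrt{s_jq_j}\,u_j .$$

**Theorem 3.** *The lenient rule has the following properties.*

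1. *In every election, $s_j\le s_j/\sqrt{\max\{\lambda,s(E)\}}\le w_j\le\phi_\lambda(s_j)$.*
2. *For every election $E\cup A$, we have $\|T(E\cup A)-T(E)\|\le1.21\,(1+\varepsilon)\sqrt{s(A)}$.*
3. *Let $\varepsilon>0$ and $m\ge80/(\varepsilon^2\lambda)$. Under independent voting by any number of users with any stakes, all weights equal $\phi_\lambda(s_j)$ with probability at least $1-\eta$.*

*Proof.* (1) The outer inequalities are immediate, and so is the middle one when $q_j=1$. If $q_j<1$, then $q'=(1-a)q+a\,e_j/\ell_j$ lies in $Q$ for small $a>0$, where $e_j$ is the $j$th unit vector. Condition (3) gives $s_j/(\ell_jq_j)\le s(E)$. Hence $w_j^2=s_j\ell_jq_j\ge s_j^2/s(E)$.

(2) Let $q^0$ and $q$ be as in Lemma 2, and extend $q^0$ by zeros. Lemma 1 with $r=\frac89q+\frac19q^0$ gives
$$\|T(E\cup A)-T(E)\|^2\le L\Big(\sum_{j\in E}s_j\frac{9\big(\sqrt{q_j}-\sqrt{q_j^0}\big)^2}{8q_j+q_j^0}+\frac98\,s(A)\Big).$$
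For $a,b>0$, the AM–GM inequality applied to $a+\frac b2+\frac b2$ and to $4a^2+4a^2+b^2$ yields
$$(a+b)^2(8a^2+b^2)\ge27a^2b^2 .$$
With $a^2=q_j$ and $b^2=q_j^0$, this bounds the fraction in the sum by $(q_j-q_j^0)^2/(3q_jq_j^0)$. By Lemma 2, the squared distance is at most $(\frac13+\frac98)L\,s(A)$. Finally, $\frac13+\frac98<1.21^2$.

(3) We have $\sum_j\ell_j\le1/\lambda\le d$, so Lemma 3 applies. ∎

In Example 1, with orthogonal ballots, $\varepsilon=0$ and $\lambda=0.01$, the whale's three wallets have total weight $3\sqrt{0.2/3}=\sqrt{0.6}$. She neither gains nor loses by splitting.

### 4.2 Banzhaf Power under Wallet Splitting

Let $\mathsf B_i^*$ be the power of user $i$ under $T_{\phi_\lambda}$ when everyone votes sincerely. This is the power that a system with verified identities is meant to give her.

**Theorem 4.** *Consider the model of Section 2.3 with any stake profile. Let $\varepsilon>0$ and $m\ge80/(\varepsilon^2\lambda)$. There is a number $\beta\in[0.48,\,0.8]$ such that the following hold for every user $i$.*

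1. *$\beta\,\phi_\lambda(s_i)\le\mathsf B_i^*\le(1+s_i)\,\beta\,\phi_\lambda(s_i)$, and $\mathsf B_i^*\le0.8\sqrt{s_i}$.*
2. *Under the lenient rule with sincere voting, $|\mathsf B_i-\mathsf B_i^*|\le\eta\,\mathsf B_i^*$.*
3. *Under the lenient rule, if the other users are sincere, every strategy of $i$ yields*
$$\mathsf B_i\le(1+\varepsilon)(1+2\varepsilon+2\eta)\,\mathsf B_i^* .$$

For example, take $m$ large, $\varepsilon=m^{-1/3}$ and $\lambda=80m^{-1/3}$. Then no user gains more than a factor $1+O(m^{-1/3})$ by deviating. Users with stake at most $\lambda$ all have the same power-stake ratio up to such a factor, whatever whales are present. This is the balance sought in [18], restricted to small users. Above $\lambda$, the ratio is of order $1/\sqrt{s_i}$.

The proof uses the fact that program (2) is unchanged when a ballot is negated. Given the discounts, the other users' votes on any one project therefore remain independent signs. It remains to control how a user's power depends on the weights of others, and how far she can lower those weights.

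Let $\Phi$ be the standard normal distribution function. Put $\kappa=2\Phi-1$ and $\gamma=\sqrt{2/\pi}$, so that $\kappa'(a)=\gamma e^{-a^2/2}$. For independent uniform signs $\xi_j$, define
$$H_w(a)=\mathbb E\,\kappa\Big(a+\sum_jw_j\xi_j\Big).$$

**Lemma 4.** *Let $0\le w\le\bar w$ coordinatewise, with $\|\bar w\|\le1$, and let $a\ge0$.*

1. *$H_w$ is odd and increasing, it is concave on $[0,\infty)$, and $H_w(a)\le\gamma a$.*
2. *$aH_w'(a)\le H_w(a)\le a\big(H_w'(a)+\gamma a^2/2\big)$.*
3. *$|H_w(a)-H_{\bar w}(a)|\le\frac\gamma2\,a\sum_j(\bar w_j^2-w_j^2)$.*

*Proof.* In part 1, only concavity needs an argument. The derivative $H_w'$ is twice the density of $\theta+\sum_jw_j\xi_j$. This variable has the law of
$$\sum_jw_j(\xi_j+\theta_j)+\sqrt{1-\|w\|^2}\,\theta_0,$$
where the $\theta_j$ are independent standard normals. The density of $\xi_j+\theta_j$ is proportional to $e^{-a^2/2}\cosh a$, which is log-concave. Convolution preserves log-concavity. Hence $H_w'$ is even and log-concave, and so is nonincreasing on $[0,\infty)$.

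Since $H_w''(0)=0$ and $|H_w'''|\le\sup|\kappa'''|=\gamma$, we have
$$|H_w'(a)-H_w'(b)|\le\tfrac\gamma2\,|a^2-b^2|\qquad\text{for all real }a,b.\tag{5}$$
Concavity gives $aH_w'(a)\le H_w(a)\le aH_w'(0)$, and (5) then gives part 2.

For part 3, let $w_{-j}$ omit coordinate $j$. Then
$$\frac{\partial H_w(a)}{\partial w_j}=\tfrac12\big(H'_{w_{-j}}(a+w_j)-H'_{w_{-j}}(a-w_j)\big).$$
By (5), this has absolute value at most $\gamma aw_j$. Integrate one coordinate at a time. ∎

*Proof of Theorem 4.* Write $\phi_j=\phi_\lambda(s_j)$ and $\bar w=(\phi_j)_{j\ne i}$. Then $\sum_j\phi_j^2\le1$ and $\mathsf B_i^*=H_{\bar w}(\phi_i)$. Below, $w$ denotes the actual weights of the users other than $i$.

(1) Let $\beta=\mathbb E\,\kappa'(\sum_j\phi_j\xi_j)$, where the sum runs over all users. Jensen's inequality gives $\gamma e^{-1/2}\le\beta\le\gamma$, and in particular $\gamma/2\le\beta$. Since $H'_{\bar w}$ is even, $\beta=H'_{\bar w}(\phi_i)$. Now apply parts 1 and 2 of Lemma 4, using $\phi_i^2\le s_i$.

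(2) Condition on the unordered pairs $\{X_j,-X_j\}$ of all users. This fixes the weights and leaves the signs independent and uniform. The conditional power of $i$ is therefore $H_w(w_i)$. It equals $\mathsf B_i^*$ with probability at least $1-\eta$, by Theorem 3(3). It always lies between $0$ and $\gamma\phi_i\le2\mathsf B_i^*$.

(3) Fix $X_i$, and with it the wallets $A$ that $i$ casts. Let $E$ consist of the other users' wallets.

*The user's own contribution.* Put $z=\sum_{j\in A}w_jx_j$. Lemma 1 with $r=q$ gives $\|z\|\le\sqrt{Ls_i}$. The bound $w_j\le s_j/\sqrt\lambda$ gives $\|z\|\le s_i/\sqrt\lambda$. Thus $\|z\|\le(1+\varepsilon)\phi_i$.

Condition on the pairs $\{X_j,-X_j\}$ for $j\in E$. This fixes $z$ and all weights. By Lemma 4(1) and Jensen's inequality, the conditional power of $i$ is at most
$$\frac1m\sum_pH_w\big(\sqrt m\,|z_p|\big)\le H_w(\|z\|)\le(1+\varepsilon)H_w(\phi_i).$$
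Let $V=\sum_{j\in E}(\phi_j^2-w_j^2)\le1$. Lemma 4(3) gives
$$H_w(\phi_i)\le\mathsf B_i^*+\beta\phi_iV\le(1+V)\,\mathsf B_i^* .$$
It therefore suffices to show that $V\le2\varepsilon$ with probability at least $1-2\eta$.

*The effect on the other weights.* Let $Y$ have columns $u_j$ for $j\in E$, and let $Z$ have columns $\sqrt{q_j}\,u_j$ for $j\in A$. The matrix $Z$ depends on $Y$ through the discounts, so we bound it by a matrix that does not. Put
$$M=\sum_{j\in A}u_ju_j^\top,\qquad R=\big(M(M+LI)^{-1}\big)^{1/2}.$$
Then $R$ is fixed, $\|R\|\le1$ and $\|R\|_F^2\le\operatorname{tr}M\le1/\lambda\le d$.

We have both $ZZ^\top\preceq LI$ and $ZZ^\top\preceq M$. Split any vector $v$ into $v_1=M(M+LI)^{-1}v$ and $v_2=L(M+LI)^{-1}v$. Then
$$\|Z^\top v\|^2\le2L\|v_1\|^2+2v_2^\top Mv_2=2L\|Rv\|^2 .$$
Hence $\|Z^\top Y\|\le\sqrt{2L}\,\|RY\|$.

By Lemma 3, with probability at least $1-2\eta$ we have both $\|Y\|^2\le L$ and $\|RY\|\le\varepsilon$. On this event, splitting the Gram matrix of $[\,Y\ Z\,]$ into its diagonal and off-diagonal blocks gives
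$$\|YY^\top+ZZ^\top\|\le\max\{\|Y\|^2,\|Z\|^2\}+\|Z^\top Y\|\le(1+2\varepsilon)L .$$
So $Q$ contains the vector $q'$ with $q'_j=1/(1+2\varepsilon)$ on $E$ and $q'_j=q_j/(1+2\varepsilon)$ on $A$. Condition (3) for this vector yields $\sum_{j\in E}s_j(1/q_j-1)\le2\varepsilon$. Therefore
$$V=\sum_{j\in E}s_j\ell_j(1-q_j)\le\sum_{j\in E}s_j\Big(\frac1{q_j}-1\Big)\le2\varepsilon ,$$
as required. ∎

## 5 Conclusions

Wallet splitting defeats concave weights when each wallet is weighed by its balance alone. With enough projects, the ballots can take over the role of identities. The square root is then attainable, and it is the limit of what any rule can attain (Corollary 1).

The bounds on what a whale can do to the tally hold in every election. The statements about faithfulness and Banzhaf power assume independent preferences. Users who really do agree are treated like one large owner, which no rule satisfying Definition 1 can avoid. Our constants are also too large to give a useful faithfulness guarantee at the present size of Catalyst, and both rules need individual ballots rather than only their sum.

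Two questions remain open. The first is whether one rule can combine the constant $1+\varepsilon$ of Theorem 2 with the weight guarantee of Theorem 3(1). The second is whether such a rule can be monotone in every vote, a property that we do not claim for either of ours.
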